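# Exceptional values in the Hölder open mapping theorem and generic multiplier rules

Claude

*Autonomous unpublished manuscript*

We consider locally Hölder mappings of degree $0<\alpha<1$ from $R^n$ into $R^m$, $n\ge m$. A point is called exceptional if the Hölder subgradient satisfies there the symmetry and zero-separability conditions of Khanh and Luan, but the mapping is not open at it. We prove that a set can consist of values taken at exceptional points if and only if it is empty ($m=1$), countable ($m=2$) or meagre ($m\ge3$). For $m=2$ the exceptional points lie on countably many Lipschitz surfaces of codimension two. Consequently, under the symmetry condition, the Hölder multiplier rule holds for all but countably many right-hand sides of a single equality constraint. With $k\ge2$ equality constraints and more than $k$ variables it may fail at some local solution for every right-hand side.

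## 1. Introduction

Open mapping theorems for nonsmooth mappings derive openness from the nondegeneracy of some substitute for the derivative. Among the substitutes that need no Lipschitz condition are the screens of Halkin [3], the homogeneous approximations of Sussmann [13] and the Hölder subgradients of Khanh and Luan [5], [6]. (Hölder metric regularity, see e.g. [2], concerns the rate of openness, which is a different matter.)

The open mapping theorem of [6] has three hypotheses: (a) a symmetry of the subgradient, (b) its upper semicontinuity and (c) its zero-separability. We shall see in Section 2 that the three cannot hold together. Conditions (a) and (c), on the other hand, are pointwise and easily met, and they are the Hölder counterpart of the surjectivity of a derivative. Alone they do not imply openness. We therefore ask how large the set on which the implication fails can be.

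We answer this completely for the set of values when $n\ge m$ (Corollary 4.1). For mappings into the plane the implication is true apart from countably many values and a set of points of codimension two (Theorem 3.1). From dimension three on, (a) may hold everywhere and (c) on the whole of almost every fibre, these fibres being nonempty, while the range has no interior point (Theorem 4.1). Section 5 gives the corresponding results on multiplier rules. Set constraints and inequality constraints are not considered.

Two lines of earlier work are closest. For scalar functions of one variable, the dimension of the set where the Hölder difference quotients stay away from zero was estimated by Mozolyako and Nicolau [9] and by Cont and Jin [1, Proposition 1.18]. In that setting there are no exceptional points. Multiplier rules for almost all right-hand sides go back to Spingarn and Rockafellar [12] and rest on Sard's theorem, so they need smooth data. We know of no earlier result on the exceptional sets studied here. From Kaufman's counterexample of Sard type [4] we borrow the idea of mapping a Cantor set onto a cube and its complement into a thin set. The new difficulty is that our mapping has to be nondegenerate on the Cantor set.

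## 2. Hölder subgradients

Throughout, $0<\alpha<1$, "Hölder" means Hölder of degree $\alpha$, $U\subset R^n$ is open and $F=(f^1,\dots,f^m)\colon U\to R^m$ is locally Hölder. We write $(\cdot,\cdot)$ for the scalar product, $\mathbf e_i$ for the basis vectors and $B(x,r)$ for open balls. For $t\neq0$ put
$$\Delta_tF(x;v)=\operatorname{sgn}t\;\frac{F(x+tv)-F(x)}{|t|^\alpha},\qquad\text{so that}\quad\Delta_{-t}F(x;-v)=-\Delta_tF(x;v).\tag{1}$$

We recall the notions of [5], [6]. For a functional $f$, let $f_\alpha(x;v)=\limsup_{t\downarrow0}\Delta_tf(x;v)$. Let $\Phi^\alpha$ be the space of continuous odd functionals that are positively homogeneous of degree $\alpha$, with the supremum norm over the unit sphere. Then
$$\partial_\alpha f(x)=\{\varphi\in\Phi^\alpha:\varphi\le f_\alpha(x;\cdot)\},\qquad\partial_\alpha F(x)=\prod_i\partial_\alpha f^i(x),$$
and $\partial_\alpha F(x)(v)=\{\theta(v):\theta\in\partial_\alpha F(x)\}$.

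DEFINITION 2.1. A point $x$ is *regular* if

(a) $\emptyset\neq\partial_\alpha(-F)(x)\subset-\partial_\alpha F(x)$;

(c) $\partial_\alpha F(x)(\cdot)$ is zero-separable, i.e., for every unit vector $e$ there is $v$ such that $(e,y)<0$ for all $y\in\partial_\alpha F(x)(v)$.

It is *exceptional* if, moreover, $F(x)\notin\operatorname{int}F(V)$ for some neighborhood $V$ of $x$. The set of exceptional points is denoted by $E(F)$.

The first half of the next lemma is essentially in [5].

LEMMA 2.1. For locally Hölder $f$, we have $\partial_\alpha f(x)\ne\emptyset$ if and only if $f_\alpha(x;v)+f_\alpha(x;-v)\ge0$ for all $v$, and then
$$\partial_\alpha f(x)(v)=[-f_\alpha(x;-v),\,f_\alpha(x;v)].$$
If (a) holds, the compact box $\partial_\alpha F(x)(v)$ contains all cluster points of $\Delta_tF(x;v)$ as $t\to0$ from either side.

Proof. The functional $p=f_\alpha(x;\cdot)$ is Hölder and positively homogeneous. An odd $\varphi\le p$ satisfies $-p(-v)\le\varphi(v)\le p(v)$. Conversely, if $p(w)+p(-w)\ge0$ for all $w$, and $v\ne0$, the functionals
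$$\varphi_s(w)=\tfrac12\big(p(w)-p(-w)\big)+\tfrac s2\big(p(w)+p(-w)\big)\cos\angle(w,v),\qquad|s|\le1,$$
belong to $\partial_\alpha f(x)$, and their values at $v$ fill the interval. Thus (a) gives $(-f^i)_\alpha(x;v)\le f^i_\alpha(x;-v)$. This proves the last assertion for $t\downarrow0$, and (1) gives it for $t\uparrow0$. ■

So (a) and (c) can be read off from the directional derivatives of $\pm f^i$. In particular, they are not affected by adding variables on which $F$ does not depend. Where $F$ is locally Lipschitz, $\partial_\alpha(\pm F)(x)=\{0\}$, so (a) holds and (c) fails.

PROPOSITION 2.1. Let $f$ be locally Hölder and $L\ni x_0$ a subspace. Suppose that, on $L$, the multifunction $\partial_\alpha f$ is nonempty near $x_0$ and upper Hausdorff semicontinuous at $x_0$. Then $f_\alpha(x_0;v)\ge0$ for all $v\in L$. Hence the hypotheses of [6, Theorem 3.1] are never satisfied.

Proof. Otherwise semicontinuity and Lemma 2.1 give $f_\alpha(x_0+tv;v)<0$ for all $t$ in some interval $[0,\tau]$. Since $\alpha<1$, the function $h(t)=f(x_0+tv)$ has right derivative $-\infty$ there. Thus $h(t)+ct$ attains its minimum on $[0,\tau]$ at $\tau$ for every $c$, which is false for large $c$. Applied to $f^1$, this contradicts zero-separability on any subset of $L$, with $e=\mathbf e_1$. ■

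In [6, Example 3.1] it is the semicontinuity that fails: the subgradient is $\{F\}$ at the origin and a different fixed singleton on the rest of $L$.

LEMMA 2.2. The set of regular points is a countable union of sets $A$ with the following property. There are $\delta>0$ and vectors $v_e\in R^n$, indexed by the unit vectors $e\in R^m$, such that for all $x\in A$ and all unit $e,e'$
$$\big(e',\Delta_tF(x;v)\big)>0\quad\text{if }\ \|e'-e\|<\delta,\ \ \|v-v_e\|<\delta,\ \ 0<|t|<\delta.\tag{2}$$

Proof. Let $x$ be regular and $e$ a unit vector. By (c) for $-e$ and Lemma 2.1 there is $w$ with $\liminf_{t\to0}(e,\Delta_tF(x;w))>0$. For $v$ near $w$ the quotients $\Delta_tF(x;v)$ are bounded and Hölder in $v$, uniformly in small $t$. Hence $(e',\Delta_tF(x;v))>0$ for $e'$ near $e$, $v$ near $w$ and small $t$.

By compactness there are finitely many rational balls $I_j$ covering the unit sphere, rational vectors $w_j$ and a rational $\delta$ such that this inequality holds for unit $e'\in I_j$, $v\in B(w_j,\delta)$ and $0<|t|<\delta$. We may assume that the $\delta$-neighborhood of each unit $e$ lies in some $I_j$, and we put $v_e=w_j$. Finally, group the points $x$ according to these countably many possible data. ■

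## 3. An open mapping theorem with exceptions

THEOREM 3.1. *Let $F\colon U\to R^m$ be locally Hölder, $U\subset R^n$.*

(i) *The set $F(E(F))$ is meagre.*

(ii) *If $\min(n,m)=1$, then $E(F)$ is empty.*

(iii) *If $m=2\le n$, then $F(E(F))$ is countable, and $E(F)$ is covered by countably many Lipschitz graphs of dimension $n-2$ (points, if $n=2$).*

(iv) *If $n=2<m$, then the set of all regular points is countable.*

Proof. (i) Each point of $F(E(F))$ lies on the boundary of the compact set $F(\bar B)$ for some closed rational ball $\bar B\subset U$.

(ii) If $m=1$, then (2) shows that $F-F(x)$ takes both signs arbitrarily near a regular point $x$, so $F$ is open at $x$. If $n=1<m$ and $\theta\in\partial_\alpha F(x)$, then (c) fails for $e\perp\theta(1)$.

(iii) Fix one of the sets of Lemma 2.2 and an integer $J\ge5$ with $2\pi/J<\delta$. Put
$$e(s)=\big(\cos(2\pi s/J),\sin(2\pi s/J)\big),\qquad v_j=v_{e(j)},\qquad V_j=B(v_j,\delta),$$
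with $j$ taken modulo $J$. Then (2) applies to $v\in V_j$ and $e'=e(s)$ for $|s-j|\le1$. The exceptional points of our set form a countable union of nonempty sets $A$, each admitting a ball $B\subset U$ and $\tau\in(0,\delta)$ such that
$$F(A)\cap\operatorname{int}F(B)=\emptyset,\qquad A+[-\tau,\tau]V_j\subset B\ \text{ for all }j,\qquad\operatorname{diam}A<\tau\delta.\tag{3}$$

*The set $F(A)$ is finite.* Write $p\prec_jq$ if
$$(e(j-1),q-p)>0>(e(j+1),q-p).$$
We claim that
$$x,x'\in A,\quad F(x)\prec_jq\prec_jF(x')\quad\Longrightarrow\quad q\in\operatorname{int}F(B).\tag{4}$$
Put $z_\pm=\frac12(x+x')\pm\tau v_j$. By (3), both $z_\pm-x$ and $z_\pm-x'$ belong to $\pm\tau V_j$, and the possibly degenerate parallelogram $x,z_+,x',z_-$ lies in $B$. Let $a=(e(j-1),F-q)$ and $b=(e(j+1),F-q)$. By (2),
$$a\le a(x)<0\ \text{ on }[x,z_-],\qquad a\ge a(x')>0\ \text{ on }[z_+,x'],$$
$$b\ge b(x)>0\ \text{ on }[x,z_+],\qquad b\le b(x')<0\ \text{ on }[z_-,x'].$$
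Parametrize the parallelogram by a square. By the Poincaré–Miranda theorem [8], two continuous functions with these opposite signs on the two pairs of opposite sides have a common zero. As $e(j-1)$ and $e(j+1)$ are independent, $q\in F(B)$. The condition on $q$ is open, so (4) follows.

For any $p\ne q$ we have $p\prec_jq$ for some $j$. Indeed, take $j$ at distance less than $1$ from a point where $(e(s),q-p)$ changes sign from plus to minus. Now, as in Seidenberg's proof of the Erdős–Szekeres theorem [11], label each $p\in F(A)$ by the set of those $j$ for which $p$ has a $\prec_j$-predecessor in $F(A)$. If $p\prec_jq$ in $F(A)$, then $j$ belongs to the label of $q$. By (3) and (4) it does not belong to the label of $p$. So the labels are distinct, and $F(A)$ has at most $2^J$ points.

*The set $A$ lies on Lipschitz graphs.* Splitting $A$, we may now assume that $F\equiv y$ on $A$. Let $W_j=A+(0,\tau]V_j\subset B$. This set is path connected: for a fixed $x_0\in A$, all the sets $x+(0,\tau]V_j$, $x\in A$, contain $x_0+\tau v_j$.

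Suppose that $W_j\cap W_{j+1}\ne\emptyset$ for every $j$. Then there is a loop $\ell\colon[0,J]\to B$ with $\ell([j-1,j])\subset W_j$. By (2), $(e(s),F(\ell(s))-y)>0$ for all $s$. So $F\circ\ell$ winds once around every point near $y$. Since $\ell$ is contractible in $B$, we get $y\in\operatorname{int}F(B)$, contrary to (3). Hence $W_j\cap W_{j+1}=\emptyset$ for some $j$.

Choose independent vectors $w\in B(v_j,\delta/2)$ and $w'\in B(v_{j+1},\delta/2)$, and let $\Pi$ be their span. For $x,x'\in A$ write
$$x'-x=sw+s'w'+\xi,\qquad\xi\perp\Pi.$$
If $\|x'-x\|$ is below a fixed threshold, then $|s|,|s'|\le\tau$. We claim that in this case
$$\|\xi\|\ge\tfrac\delta2\,(|s|+|s'|).\tag{5}$$
Otherwise $(s,s')\ne(0,0)$, and distributing $\xi$ between the two terms gives $x'-x=sv+s'v'$ with $v\in V_j$, $v'\in V_{j+1}$. Exchanging $x$ and $x'$ if necessary, either $s,s'\ge0$ or $s>0>s'$. Put $z=x+sv=x'-s'v'$. In the first case (2) at $x$ and at $x'$ gives $0\le(e(j),F(z)-y)\le0$, with at least one inequality strict. In the second case $z\in W_j\cap W_{j+1}$. Both are impossible.

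By (5), every sufficiently small part of $A$ is the graph of a Lipschitz mapping from a subset of $\Pi^\perp$ into $\Pi$. Such a mapping extends to all of $\Pi^\perp$ [7].

(iv) Let $A$ be as in Lemma 2.2. It suffices to exclude $x,x'\in A$ with $u=x'-x$ and $0<\|u\|<\delta^2/2$. As $m\ge3$, some great circle is orthogonal to $F(x')-F(x)$. On it take points $e_0,\dots,e_J=-e_0$ with steps shorter than $\delta$. Put $v_j=v_{e_j}$ for $j<J$, and $v_J=-v_0$. By (1), the pair $e_J,v_J$ also satisfies (2).

The broken line $v_0,\dots,v_J$ joins opposite points of the plane, so some point $\lambda v_j+(1-\lambda)v_{j+1}$ of it is a multiple of $u$. Add $\pm\delta u/(2\|u\|)$ to both $v_j$ and $v_{j+1}$. With the appropriate sign we obtain $v,v'$ such that $\lambda v+(1-\lambda)v'=u/t$ and $0<|t|<\delta$. Let
$$z=x+t\lambda v=x'-t(1-\lambda)v'.$$
By (2), both $t(e_j,F(z)-F(x))$ and $t(e_j,F(x')-F(z))$ are nonnegative, and at least one is positive. This contradicts $e_j\perp F(x')-F(x)$. ■

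Both conclusions of (iii) are sharp.

EXAMPLE 3.1. On $R^2$ let
$$\varphi(z)=\|z\|^{\alpha-1}\big((|z_1|-|z_2|)_+\operatorname{sgn}z_1,\ (|z_2|-|z_1|)_+\operatorname{sgn}z_2\big),\qquad\varphi(0)=0.$$
This mapping is odd, homogeneous and locally Lipschitz off the origin, hence Hölder. Its range is the union of the axes, and $\partial_\alpha(\pm\varphi)(0)=\{\pm\varphi\}$. So the origin is regular.

Take Lipschitz cutoffs $\chi_1,\chi_2$ supported in $B(0,2)$, with $\chi_1=1$ near $0$ and $\chi_2=1$ on the support of $\chi_1$. For any countable set $\{y_j\}\subset R^2$ put
$$F(z)=\sum_j(\chi_1\varphi+\chi_2y_j)(z-10j\mathbf e_1).$$
The range of $F$ lies on countably many lines, so $F(E(F))=\{y_j\}$. After $n-2$ variables are added, $E(F)$ is a union of planes of dimension $n-2$.

## 4. Mappings into spaces of dimension at least three

THEOREM 4.1. *Let $n\ge m\ge3$ and let $S\subset R^m$ be $\sigma$-compact. There is a locally Hölder $F\colon R^n\to R^m$, satisfying* (a) *with equality at every point, which maps the set of regular points onto $S$ and all other points into a countable union of hyperplanes. If $S$ is meagre, the range of $F$ has empty interior and $F(E(F))=S$.*

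The main work is the compact case. In its proof $\|\cdot\|$ denotes the maximum norm.

PROPOSITION 4.1. Let $m\ge3$ and let $S$ be a nonempty compact subset of a cube $y_0+[0,1]^m$. There are a Hölder $F\colon R^m\to R^m$ vanishing outside $[-5,5]^m$, a compact $K\subset[0,1]^m$ and a countable $T\subset R$ such that

(i) $F(K)=S$, and $F$ is locally Lipschitz off $K$;

(ii) for $z\notin K$, either $f^1(z)\in T$, or $f^2(z)\in T$, or both $f^3(z)\in T$ and $f^3(z)>\min_{y\in S}y^3$;

(iii) every point of $K$ is regular, with equality in (a).

Proof. We shall use the following *gluing rule*. Let $0\le\chi\le1$ have Lipschitz constant $O(1/r)$, and let $g$ have Hölder constant $O(1)$ and be $O(r^\alpha)$ on the support of $\chi$. Then $\chi g$ has Hölder constant $O(1)$. Any sum of such terms with disjoint supports and uniform constants is Hölder, because at two given points at most two terms are nonzero.

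*Step 1. A Cantor set mapped onto $S$.* Let $q=4^m$, $N=2^\nu$ and $\rho=N^{-1/\alpha}$. Since $\alpha<1$, we can fix $\nu\ge2$ so large that $10qN\rho\le1$. Then
$$D=\Big\{10\sum_{k\ge1}\xi_k\rho^k:\ \xi_k\in\{0,\dots,qN/2-1\}\Big\}\subset[0,1].$$
If the digits of two points of $D$ first differ at place $k$, their distance lies in $[9\rho^k,\rho^{k-1}]$.

Fix a set $Z$ of positive integers that contains arbitrarily long runs of consecutive integers and satisfies $\#(Z\cap[1,k])\le k/(\nu+1)$ for all $k$. With integer digits, put
$$C=\Big\{10\sum_{k\notin Z}qa_k\rho^k:0\le a_k<N/2\Big\},\qquad\Omega=\Big\{10\sum_{k\notin Z}s_k\rho^k:0\le s_k<q\Big\}.$$
Then $C+\Omega\subset D$, and the digit $qa_k+s_k$ determines both $a_k$ and $s_k$.

On $C$ define $h(c)=\sum_{k\notin Z}2a_kN^{-k}$. If $c<c'$ first differ at place $k$, then both $h(c')-h(c)$ and $(c'-c)^\alpha$ lie in $[N^{-k},N^{1-k}]$. On each bounded gap $(c,c')$ of $C$ put
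$$h\big(c+\tau(c'-c)\big)=h(c)+\tfrac12\big(1+\tau^\alpha-(1-\tau)^\alpha\big)\big(h(c')-h(c)\big),\qquad0<\tau<1.$$
On an unbounded gap with endpoint $c$ put $h(c+t)=h(c)+|t|^\alpha\operatorname{sgn}t$. Then $h$ is Hölder on $R$. Splitting an increment at the endpoint of a gap and using the subadditivity of $t^\alpha$, we get
$$\Delta_th(c;1)\ge\kappa:=1/(2N)\qquad(c\in C,\ t\ne0).$$

Next let $s\in\Omega$. Write its digits $s_k$, $k\notin Z$, one after another in binary, using $2m$ bits for each. From this sequence of bits read off successively vectors $b_1,b_2,\dots$, where $b_k\in\{0,1\}^m$ for $k\notin Z$ and $b_k\in\{0,\dots,N-1\}^m$ for $k\in Z$. Put $\gamma(s)=\sum_kb_kN^{-k}$. With $\zeta=\#(Z\cap[1,k])$, the first $k$ vectors use
$$m(k-\zeta)+m\nu\zeta\le2m(k-\zeta)$$
bits. So they depend only on the digits of $s$ up to place $k$, and $\gamma$ is Hölder.

Let $\mathbf 1=(1,\dots,1)$. If $s\in\Omega$ and at most one coordinate of $z\in R^m$ lies outside $C$, put
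$$G(z+s\mathbf 1)=y_0+\big(h(z_1),\dots,h(z_m)\big)+\gamma(s).$$
For two such pairs $(z,s)$ and $(z',s')$ there is an index $i$ with $z_i,z_i'\in C$, because $m\ge3$. If $s$ and $s'$ first differ at place $k$, the $k$-th digits of $z_i+s$ and $z_i'+s'$ differ too. Hence
$$|s-s'|\le\rho^{-1}\|(z+s\mathbf 1)-(z'+s'\mathbf 1)\|.$$
Thus $s$ and $z$ are Lipschitz functions of $z+s\mathbf 1$, and $G$ is well defined and Hölder. Extend it to $R^m$ with a Hölder constant $M$ by McShane's theorem [7].

Splitting each base $N$ digit at a place $k\notin Z$ into an even number and a remainder, we see that $G(C^m+\Omega\mathbf 1)\supset y_0+[0,1]^m$. Put
$$K=(C^m+\Omega\mathbf 1)\cap G^{-1}(S)\subset D^m,\qquad d=\operatorname{dist}(\cdot,K).$$
Then $G(K)=S$ and
$$\Delta_tG(x;\mathbf e_i)\in[\kappa,\infty)\,\mathbf e_i\qquad(x\in K,\ t\ne0).\tag{6}$$
Set $\omega=\kappa/(4m)$, and fix $\varepsilon\in(0,1)$ with $3MN\varepsilon^\alpha\le\omega$.

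*Step 2. A covering in three colors.* Let $\Lambda$ be the set of points having at most one coordinate outside $D$. It is a finite union of closed sets homeomorphic to $D^{m-1}\times R$, so its topological dimension is one.

Let $Q_0=[-2,2]^m$. A *cube* of size $r=\rho^k$, $k\geq 0$, is a set $Q=\phi_Q(Q_0)$, where $\phi_Q(z)=w+rz$ and the coordinates of $w$ are $k$-term partial sums of points of $D$. Its *children* are the cubes of size $\rho r$ inside it. Its *collar* is $\phi_Q(\{3/2<\|z\|<5/2\})$. Centers of distinct cubes of size $r$ are at least $9r$ apart. Consequently the collars of distinct cubes are disjoint, and $\phi_Q^{-1}(\Lambda)$ agrees with $\Lambda$ on $[-3,3]^m$.

Call $Q$ *active* if it meets $K$. For active $Q$, let $Q^*$ be the interior of $Q$ with its active children removed. The open sets $Q^*$ are disjoint. Among the collars of active cubes, $Q^*$ meets only those of $Q$ and of its children. On $Q^*$ and on the collar of $Q$ we have $d\ge\rho r$.

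We now cover $[-5,5]^m\setminus K$ by compact *pieces* of colors 1, 2 and 3.

*Boundary pieces.* The compact set $\Lambda\cap\partial Q_0$ is a disjoint union of $2m$ copies of $D^{m-1}$. Cover it by a finite union $O_2$ of open boxes with disjoint closures and diameters less than $\varepsilon$. Cover $\partial Q_0\setminus O_2$ by an open set $O_1$ whose closure misses $\Lambda$. Take both closures inside the collar. For each active $Q$, the set $\phi_Q(\bar O_1)$ is a piece of color 1, and the images of the closed boxes are pieces of color 2.

*Inner pieces.* For active $Q$ of size $r$, remove from $Q^*$ the sets $\phi_{Q'}(O_1\cup O_2)$, where $Q'$ is $Q$ or an active child. What remains is a compact set $P$. We use Ostrand's theorem [10]: for every $\mu>0$, a compact metric space of dimension at most one is covered by two finite families, each consisting of disjoint compact sets of diameter less than $\mu$. Apply it to $\Lambda\cap P$.

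Move to the first family those members of the second that meet a boundary piece of color 2. Then merge the intersecting members of the first family. For small $\mu$, each merged set lies within $2\mu$ of a single box, so its diameter is less than $\varepsilon r$. Now, for $i=1,2$, the $i$-th family is disjoint and misses all boundary pieces of color $i$. Replace its members by compact neighborhoods in $Q^*$, so small that these properties and the bound on diameters persist. These neighborhoods are pieces of color $i$. The set $P$ with their interiors removed is a piece of color 3, and it misses $\Lambda$.

*The outer piece.* The set $[-5,5]^m\setminus(Q_0\cup O_1\cup O_2)$ is a piece of color 3, assigned to $Q_0$.

Every point of $Q_0\setminus K$ lies in a smallest active cube, so the pieces do cover $[-5,5]^m\setminus K$. Up to scaling, the configuration in $Q^*$ depends only on which children of $Q$ are active. We make the same choices in equal configurations, and we discard empty pieces. Let $r_A$ be the size of the cube to which a piece $A$ is assigned. As there are only finitely many configurations, there is $\eta>0$ such that the closed $\eta r_A$-neighborhoods $\tilde A$ of the pieces have these properties:

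- within each color they are disjoint;
- $\rho r_A\le d\le7r_A$ on $\tilde A$, and $\operatorname{diam}\tilde A\le11r_A$;
- if $\tilde A$ meets $\Lambda\cap Q_0$, then its color is 1 or 2, and $\operatorname{diam}\tilde A\le\varepsilon r_A$.

In particular, they form a locally finite family off $K$.

*Step 3. Making the range thin.* Let $G_1(z)$ be the mean of $G$ over $B(z,\varepsilon d(z))$, with $G_1=G$ on $K$. Then $G_1$ has Hölder constant $2M$, is locally Lipschitz off $K$, and satisfies $\|G_1-G\|\le M\varepsilon^\alpha d^\alpha$.

For a piece $A$ of color $i\in\{1,2\}$, let $c_A$ be a value of $G_1^i$ on $A$. For a piece of color 3, let $c_A=G^3(x_A)+r_A^\alpha$, where $x_A$ is a point of $K$ in its cube. Put $\chi_A=(1-\operatorname{dist}(\cdot,A)/(\eta r_A))_+$ and
$$G_2^i=G_1^i+\sum_{A\text{ of color }i}\chi_A\,(c_A-G_1^i),$$
the sum being empty for $i>3$. By the gluing rule $G_2$ is Hölder. It equals $G$ on $K$ and is locally Lipschitz elsewhere. On a piece $A$ of color $i$ we have $G_2^i=c_A$. Also
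$$\|G_2-G\|\le M\varepsilon^\alpha d^\alpha+2M(\varepsilon d/\rho)^\alpha\le\omega d^\alpha\quad\text{on }\Lambda\cap Q_0.\tag{7}$$

The coordinate $G_2^3$ is constant for $3\le\|z\|\le5$. Multiply the other coordinates by a Lipschitz cutoff equal to $1$ for $\|z\|\le3$ and to $0$ for $\|z\|\ge4$. Multiply $G_2^3$ by one equal to $1$ for $\|z\|\le4$ and to $0$ for $\|z\|\ge5$. The resulting mapping, still called $G_2$, satisfies (7), (i) and (ii), with $T$ consisting of $0$ and the numbers $c_A$.

*Step 4. Symmetrization.* We make the upper and lower limits of the difference quotients symmetric by inserting bumps at sparse scales.

If $k+1,\dots,k+p\in Z$, no distance between points of $K$ lies in $(\rho^{k+p},\rho^k)$. Hence there are numbers $r_l<R_l<L_l\le1$, $l=1,2,\dots$, such that no such distance lies in $(r_l,L_l)$, and
$$r_l/R_l\to0,\qquad R_l/L_l\to0.$$
We may assume that these two ratios and $R_{l+1}/R_l$ never exceed $1/10$. Let $K_l$ be a maximal $L_l$-separated subset of $K$. Each point of $K$ is within $r_l$ of one point of $K_l$, and at least $L_l$ away from the others.

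Choose triples $(v_l,j_l,\sigma_l)$ with $\|v_l\|=1$, $1\le j_l\le m$ and $\sigma_l=\pm1$, so that every triple $(v,j,\sigma)$ with $v$ in a fixed countable dense subset of the unit sphere occurs infinitely often.

For $0<\theta\le1/10$ consider the balls $B(p,2\theta R_l)$ with $p=a+R_lv_l$, $a\in K_l$. On such a ball $R_l/2\le d\le2R_l$, and their closures are disjoint. Define
$$\pi(z)=p+\Big(\frac{\|z-p\|}{\theta R_l}-1\Big)_+(z-p)$$
on each ball, and $\pi(z)=z$ elsewhere. The mapping $\pi$ is Lipschitz and sends each ball into itself. So $G_3=G_2\circ\pi$ is Hölder, satisfies (i) and (ii), and is constant on each smaller ball $B(p,\theta R_l)$. Fix $\theta$ so small that
$$\|G_3-G_2\|\le\omega d^\alpha.\tag{8}$$

The functionals
$$u_0^j(v)=\limsup_{t\to0}\ \sup_{x\in K}\Delta_tG_3^j(x;v)$$
are continuous and positively homogeneous of degree $\alpha$. Choose $u^j$ with the same homogeneity, locally Lipschitz off the origin (hence Hölder), such that $u_0^j\le u^j\le u_0^j+\omega$ on the unit sphere. By (1), for $x\in K$ all cluster values of $\Delta_tG_3^j(x;v)$ lie in the interval
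$$I^j(v)=[-u^j(-v),\,u^j(v)],$$
which is therefore nonempty.

Let $F=G_3$, except that on each ball $B(p,\theta R_l)$, $p=a+R_lv_l$, the coordinate $j=j_l$ is replaced by
$$f^j(z)=(1-\chi(z))\,G_3^j(z)+\chi(z)\big[G_3^j(a)+\sigma_lu^j(\sigma_l(z-a))\big],\qquad\chi(z)=1-\frac{\|z-p\|}{\theta R_l}.$$
The change is $O(R_l^\alpha)$, so $F$ is Hölder by the gluing rule. Property (i) is retained. On each of these balls $f^1$ or $f^2$ remains constant, so (ii) holds after countably many numbers are added to $T$.

We claim that for $x\in K$ and all $j$ and $v$
$$f^j_\alpha(x;v)=u^j(v),\qquad(-f^j)_\alpha(x;v)=u^j(-v).\tag{9}$$
Let $\|v\|=1$ and $t\downarrow0$. Suppose that $x+tv$ lies in a ball where $f^j$ was changed, with data $l$ and $a$. Then $t\ge R_l/2$, so $l\to\infty$.

- If $\|x-a\|\ge L_l$, then $t\ge L_l/2$ and the change is $o(t^\alpha)$.
- If $\|x-a\|\le r_l$, the expression in brackets equals $f^j(x)+t^\alpha\sigma_lu^j(\sigma_lv)+O(r_l^\alpha)$, and $r_l=o(t)$.

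In either case $\Delta_tf^j(x;v)$ is, up to $o(1)$, a convex combination of $\Delta_tG_3^j(x;v)$ and an endpoint of $I^j(v)$. So its cluster values lie in $I^j(v)$.

Conversely, let $(v_l,j_l,\sigma_l)=(v,j,\sigma)$, and let $a\in K_l$ be within $r_l$ of $x$. Then
$$f^j(x+R_lv)-f^j(x)=f^j(a+R_lv)-f^j(a)+O(r_l^\alpha)=R_l^\alpha\big(\sigma u^j(\sigma v)+o(1)\big).$$
So both endpoints are cluster values for a dense set of unit vectors $v$. Continuity and homogeneity in $v$ give (9).

By (9) and Lemma 2.1, (a) holds with equality at $x$, and $\partial_\alpha F(x)(v)=\prod_jI^j(v)$. For all $x\in K$ and $|t|\le1$ we have $x+t\mathbf e_i\in\Lambda\cap Q_0$. Therefore (6), (7) and (8) give
$$I^i(\mathbf e_i)\subset[\kappa-3\omega,\infty),\qquad I^j(\mathbf e_i)\subset[-3\omega,3\omega]\quad(j\ne i).$$
Given $e\ne0$, choose $i$ with $|e^i|$ maximal and put $v=-\mathbf e_i\operatorname{sgn}e^i$. Then
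$$(e,y)\le-|e^i|(\kappa-3m\omega)<0\qquad\text{for all }y\in\partial_\alpha F(x)(v).$$
This is (c), and (iii) is proved. ■

Proof of Theorem 4.1. Write $S$ as a countable union of compact subsets of unit cubes, and let $F_j$ be the corresponding mappings from Proposition 4.1. Put $F(z)=\sum_jF_j(z-20j\mathbf e_1)$ and add $n-m$ variables. The supports are disjoint and locally finite, so the first assertion follows from (i)–(iii). If $S$ is meagre, so is the range of $F$. By Baire's theorem it has empty interior, and every regular point is exceptional. ■

Every meagre set lies in a meagre $\sigma$-compact set. Together with Theorem 3.1 and Example 3.1, this gives the answer to our question.

COROLLARY 4.1. *Let $n\ge m$. A set $S\subset R^m$ is contained in $F(E(F))$ for some locally Hölder $F\colon R^n\to R^m$ if and only if it is empty for $m=1$, countable for $m=2$, and meagre for $m\ge3$.*

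REMARK 4.1. In Theorem 4.1 take $S$ meagre and of full measure. Then almost every fibre of $F$ is nonempty and consists of regular points only, yet the range has no interior point. For $n=m$ this cannot happen with $\alpha=1$. A locally Lipschitz mapping is open at each regular point of differentiability, by Brouwer's theorem, and it maps the null set of its points of nondifferentiability to a null set.

## 5. Necessary conditions of optimality for generic right-hand sides

Let $g_0,\dots,g_k$ be locally Hölder on $U\subset R^n$, with $k\ge1$, and let $F=(g_0,\dots,g_k)$. For $b\in R^k$ consider the problem
$$\text{minimize }g_0(x),\qquad g_i(x)=b_i\quad(i=1,\dots,k).\tag{$P_b$}$$
The multiplier rule of [6, Theorem 4.3] asserts the existence of a unit vector $\beta$ such that
$$0\in Co_x\sum_{i=0}^k\beta_i\,\partial_\alpha g_i(x).\tag{10}$$
Here $Co_x\Psi=\{\varphi\in\Phi^\alpha:\varphi(v)\le\sup_{\psi\in\Psi}\psi(v)\text{ for all }v\}$. Under (a), the rule (10) says that
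$$\max\{(\beta,y):y\in\partial_\alpha F(x)(v)\}\ge0\qquad\text{for all }v,$$
so it is exactly the negation of (c). Moreover, $F$ is never open at a local solution. Thus a local solution at which (a) holds and (10) fails belongs to $E(F)$, and Theorem 3.1 yields the following result.

THEOREM 5.1. *Let $k=1$ or $n\le2$. For all but countably many $b$, the rule* (10) *holds at every local solution of $(P_b)$ at which* (a) *holds. If $k=1$ and $n\ge2$, the local solutions satisfying* (a) *but not* (10), *for all $b$ together, lie on countably many Lipschitz graphs of dimension $n-2$.*

With a second constraint this breaks down completely.

THEOREM 5.2. *Let $k\ge2$ and $n\ge k+1$. There are locally Hölder $g_0,\dots,g_k$ on $R^n$, satisfying* (a) *everywhere, such that*

(i) *for every $b\in R^k$, problem $(P_b)$ has a local solution at which* (10) *fails;*

(ii) *for every $b$ outside a countable union of hyperplanes, $(P_b)$ has global solutions, and* (10) *fails at all of them.*

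Proof. We may assume $n=m=k+1$. Let $F_0,K,T$ be given by Proposition 4.1 for $S=\{y\in[0,1]^m:y^3=0\}$. Identify $R^k$ with the hyperplane $y^3=0$.

Since $T$ is countable, there are $\tau_1,\tau_2,\tau_3$ for which the sets $T_i=T+\mathbb Z+\tau_i$ are disjoint. Let $p_1,p_2,\dots$ enumerate the union of the three sets $(\mathbb Z+\tau_i)^k$. Take a Lipschitz cutoff $\chi$ equal to $1$ on $[-5,5]^m$ and supported in $[-6,6]^m$, and consider
$$z\mapsto\sum_j(F_0+\chi p_j)(z-20j\mathbf e_1).$$
Let $g_0$ be the third coordinate of this mapping, and $g_1,\dots,g_k$ the others in their order. Condition (a) holds everywhere.

Given $b$, choose $i$ with $b_1,b_2\notin T_i$, and then $p_j\in(\mathbb Z+\tau_i)^k$ with $b\in p_j+S$. By Proposition 4.1(ii), a feasible point of the $j$-th translate of $[-5,5]^m$ either has $g_0>0$, or lies in the translate of $K$, where $g_0=0$. Points of the second kind exist because $F_0(K)=S$. They are local solutions and they are regular. This proves (i).

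Now suppose that $b_1,b_2\notin T_1\cup T_2\cup T_3$ and that $b$ is not a multiple of any $p_j$. As $k\ge2$, the excluded $b$ lie on countably many hyperplanes. Every feasible point then lies in one of the translates of $[-5,5]^m$, and the same alternative holds for it. Hence the minimum is $0$, it is attained, and it is attained only at regular points. This proves (ii). ■

## References

[1] Cont R., Jin R. Fractional Itô calculus. *Trans. Amer. Math. Soc. Ser. B* **11** (2024), 727–761.

[2] Cuong N. D. Lyusternik–Graves theorem for Hölder metric regularity. arXiv:2311.16731.

[3] Halkin H. Interior mapping theorem with set-valued derivatives. *J. Analyse Math.* **30** (1976), 200–207.

[4] Kaufman R. A singular map of a cube onto a square. *J. Differential Geom.* **14** (1979), 593–594.

[5] Khanh P. Q., Luan N. T. Hölder subgradients and applications in optimization. *Control and Cybernetics* **14** (1985), 323–341.

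[6] Khanh P. Q., Luan N. T. A Hölder open mapping theorem and necessary conditions of optimality in problems with Hölder data. *Control and Cybernetics* **16** (1987), No. 3–4.

[7] McShane E. J. Extension of range of functions. *Bull. Amer. Math. Soc.* **40** (1934), 837–842.

[8] Miranda C. Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital.* (2) **3** (1940), 5–7.

[9] Mozolyako P., Nicolau A. Oscillation of functions in the Hölder class. arXiv:1905.04911.

[10] Ostrand P. A. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* **71** (1965), 619–622.

[11] Seidenberg A. A simple proof of a theorem of Erdős and Szekeres. *J. London Math. Soc.* **34** (1959), 352.

[12] Spingarn J. E., Rockafellar R. T. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **4** (1979), 425–430.

[13] Sussmann H. J. High-order open mapping theorems. In: *Directions in Mathematical Systems Theory and Optimization*, Springer, Berlin, 2003.
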